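# The Exact Price of Tree Search in Vector Quantization: A Progressive Construction and a Matching Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-structured vector quantizer replaces the search of a codebook by a few small searches along one path of a tree. We determine the worst-case cost of this restriction. Compare the best unconstrained codebook of $K$ vectors with the best $k$-ary tree of depth $\ell$, which has $N=k^\ell$ leaves. Over all dimensions and all sources with a finite second moment, the smallest ratio of their mean squared errors is $\log(N/K)/\log(N/k)$. The formula holds up to an additive error that vanishes as $k$ grows, uniformly in $K$ and $\ell$. In particular, with logarithmic search time, multiplying the rate by $a$ guarantees distortion within a factor $b$ of optimal if $1/a+1/b<1$, and cannot guarantee it if $1/a+1/b>1$. The construction is progressive: one nested sequence of partitions competes with every codebook size at every depth. By contrast, the usual greedy design can lose a factor of order $K/(k\ell)$.

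## I. Introduction

Prototype-based learning and lossy compression both represent an observation by a nearby codevector. Finding the nearest of $K$ codevectors by full search takes $K$ distance computations. The standard remedy is to arrange test vectors in a tree and descend along one path [2], [3]. A $k$-ary tree of depth $\ell$ needs $k\ell$ computations, and its levels describe the data at increasing resolutions.

Mavridis and Baras [1] build a learning architecture on this idea. They grow a non-binary tree of finite depth by running deterministic annealing [4] in each cell. They compare its search cost with that of a flat codebook of the same size, and support the restriction with consistency theorems. Consistency concerns unlimited refinement, so it leaves open how much a tree of a given size loses against the flat codebook.

Earlier theory does not settle this question. It covers the consistency of greedy growing [5], high-resolution approximations [6], and decay rates governed by an intrinsic dimension [7], [8]. Results on successive refinement [9] and hierarchical clustering [10] bound the cost of nesting the partitions, but allow the encoder an exhaustive search.

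In this work we answer the question for the worst source. For large $k$, the factor by which the best tree with $N$ leaves can exceed the optimal $K$-point distortion is

$$
\frac{\log (N/k)}{\log (N/K)} .
$$

Thus doubling the number of bits brings a tree within about 3 dB of full search on every source. No smaller loss can be guaranteed when $k=K^{o(1)}$. With no extra bits, the loss is unbounded even for two levels.

The closest results concern approximate nearest neighbors. Polynomial memory permits polylogarithmic search [11]. For a factor $b$ in squared distance, Andoni, Laarhoven, Razenshteyn and Waingarten [13] obtain search time $K^{o(1)}$ with memory $K^{(b/(b-1))^2+o(1)}$. Their search follows several branches and returns an original point. A quantizer follows one branch, must control the expected error at all scales, and may return a new point. Its optimal exponent turns out to be $b/(b-1)$.

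We borrow several tools:

- Gaussian partitions of the sphere [15], and the dichotomy between dense caps and nearly orthogonal points [12].
- Balanced random hyperplanes [7].
- The bookkeeping of exponential weights [16], a description by ranks in the spirit of [17], and Tunstall parsing [18].
- For the converse, the random instance and hypercontractivity of [13], and a counting argument in the spirit of [14].

The main new step is a randomized split whose wasted information is proportional to a ratio of squared distances, at every scale. In the converse, the new step is to follow the path one level at a time. This is needed because the tree may have more parameters than the codebook it is fitted to.

Section II defines the problem and states the main theorem. Section III constructs the tree. Section IV gives the converse and treats greedy design. Section V discusses the scope of the results, and Section VI concludes. The longer proofs are in the appendices.

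## II. Tree-Structured Quantizers and Their Efficiency

Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change between occurrences. A *source* is the law $P$ of a vector $X\in\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$. Its optimal $K$-point distortion is

$$
D_K(P)=\min_{|\mathcal M|\le K}\mathbb E\,\operatorname{dist}(X,\mathcal M)^2 .
$$

The minimum is attained [19].

### A. Splits and Trees

**Definition 1 (Split).** A *$k$-split* is a map $J(x)=\arg\max_{j\le k}a_j(x)$, where the $a_j$ are affine and ties go to the smallest index.

The rule $\arg\max_j\rho_j e^{-d_\phi(x,\mu_j)/T}$, which selects the most probable codevector in [1], is a split for every Bregman divergence $d_\phi$. For the squared Euclidean distance, every split has this form.

**Definition 2 (Efficiency).** A *$(k,\ell)$-tree* has depth $\ell$, a $k$-split at each internal node, and a reproduction vector at each leaf. Let $D_{k,\ell}(P)$ be the infimum of the mean squared error over such trees. The *efficiency* is

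$$
\mathcal E(K,k,\ell)=\inf_{d,\;P:\;D_{k,\ell}(P)>0}\frac{D_K(P)}{D_{k,\ell}(P)} .
$$

### B. The Main Result

**Theorem 1.** *Let $k,\ell\ge2$, $N=k^\ell$, and $k\le K\le N$. Then*

$$
\frac{\log(N/K)}{\log(N/k)}-\frac{C}{(\log k)^{1/10}}
\;\le\;\mathcal E(K,k,\ell)\;\le\;
\frac{\log(N/K)}{\log(N/k)}+\frac{C}{(\log N)^{1/3}} .
$$

*Proof.* The lower bound is Theorem 5 with $r=\ell-1$ and $h=k$. The upper bound is Theorem 6. ∎

**Corollary 1.1.** *Fix $a,b>1$ and put $\ell=\lfloor a\log_kK\rfloor$.*

1. *If $1/a+1/b<1$, there is a constant $k$ such that $D_{k,\ell}(P)\le bD_K(P)$ for all large $K$ and all sources. The search uses $O(\log K)$ inner products.*
2. *If $1/a+1/b>1$ and $k=K^{o(1)}$, then for all large $K$ some source has $D_{k,\ell}(P)>bD_K(P)$.*

*Proof.* In both cases the main term of Theorem 1 tends to $1-1/a$. ∎

**Remark 1.** For two levels with $k=K^\rho$ and $1/2\le\rho\le1$, the efficiency tends to $2-1/\rho$. In the equal-size comparison of [1], where $N=K$, it is at most $C(\log K)^{-1/3}$ at every depth $\ell\geq2$.

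### C. Composition of Splits

The next lemma lets us assemble one large split from many small ones.

**Lemma 2.** *Let a finite tree of splits have at most $k$ leaves, and let $J(x)$ be the leaf reached by $x$. There are $k$-splits $J_\eta$ such that, for each $x$, $J_\eta(x)=J(x)$ for all sufficiently small $\eta>0$.*

*Proof.* Give the leaf reached through nodes $v_1,v_2,\dots$ and branches $j_1,j_2,\dots$ the affine score $\sum_s\eta^{2s}\big(a_{v_s,j_s}(x)-\eta j_s\big)$. Suppose that the path of $x$ and another path separate at step $s$, taking branches $j$ and $j'$. Their scores differ by

$$
\eta^{2s}\big[a_{v_s,j}(x)-a_{v_s,j'}(x)+\eta(j'-j)+O(\eta^2)\big].
$$

This is positive for small $\eta$, by the tie rule. ∎

## III. Progressive Partitioning with Weighted Codevectors

We now convert an arbitrary finite codebook $\mathcal M$ into a tree. Set

$$
\varepsilon=(\log k)^{-1/10},\qquad n=\lceil e^{1/\varepsilon^2}\rceil,\qquad \lambda=\log n,\qquad q=n^3 .
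$$

Throughout this section, $k$ exceeds a sufficiently large absolute constant. In particular, $\varepsilon^{-2}\le\lambda\le2\varepsilon^{-2}$.

### A. A Single Probe

A *probe* is a random partition built from a probability vector $\pi$ on $\mathcal M$ and a point $z$, called the *anchor*. For $y\ne z$ write

$$
u(y)=\frac{y-z}{\|y-z\|},\qquad i(y)=\lfloor\log_2\|y-z\|\rfloor .
$$

The probe applies three splits, using independent standard Gaussian vectors $g_0,g,g_1,\dots,g_n$.

*1) Side.* Choose $m\in\mathcal M$ such that, with probability at least $1/2$, both open half-spaces bounded by $\langle g_0,\cdot-m\rangle=0$ have $\pi$-mass at most $3/4$. Draw $g_0$ conditioned on this event. Let $J_1(x)$ record whether $\langle g_0,x-m\rangle>0$. Put $\mathcal M'=\mathcal M\setminus\{z,m\}$.

*2) Scale.* For $\mu\in\mathcal M'$ and $i\in\mathbb Z$, let

$$
\sigma(i|\mu)=\tfrac13\,2^{-|i-i(\mu)|},\qquad \sigma(i)=\sum_{\mu\in\mathcal M'}\pi(\mu)\sigma(i|\mu).
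$$

Let $H$ be the set of integers at which the cumulative sum of $\sigma$ first reaches $1/q,2/q,\dots$. Then $|H|\le q$. Each *gap*, meaning a maximal interval of $\mathbb Z\setminus H$, has $\sigma$-mass at most $1/q$. Call the gaps and the singletons of $H$ *blocks*.

Let $J_2(x)$ record the sign of $\langle g,x-z\rangle$ and the block containing $I(x)=\lfloor\log_2|\langle g,x-z\rangle|\rfloor$. This cuts a line at no more than $4q+1$ thresholds. Assigning each threshold to the interval on its left makes $J_2$ a split. Add unused labels so that it has exactly $4q+2$.

*3) Direction.* Let $J_3(x)=\arg\max_{j\le n}\langle g_j,x-z\rangle$.

The outcome $J=(J_1,J_2,J_3)$ lies in a product set $\mathcal J$ with $|\mathcal J|\le n^5$.

Each codevector predicts this outcome. For $\mu\in\mathcal M'$, let $p_2(\pm,S|\mu)=\frac12\sum_{i\in S}\sigma(i|\mu)$ for each block $S$. Let $p_3(j|\mu)$ be the probability vector proportional to $1/\operatorname{rk}_\mu(j)$, where $\operatorname{rk}_\mu(j)$ is the rank of $\langle g_j,\mu-z\rangle$ in decreasing order. Define the probability vector

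$$
p(j|\mu)=(1-\varepsilon)\mathbb 1_{[j=J(\mu)]}+\frac\varepsilon4\,p_2(j_2|\mu)\,p_3(j_3|\mu)+\frac{\varepsilon}{2|\mathcal J|}. \tag{1}
$$

For $\mu\notin\mathcal M'$, let $p(\cdot|\mu)$ be uniform. Put $p(j)=\sum_\mu\pi(\mu)p(j|\mu)$.

The probe also proposes new anchors. Choose a set $U$ of at most $n^3$ unit vectors such that, for every unit vector $u$,

$$
\pi\{\mu\in\mathcal M':\langle u,u(\mu)\rangle\ge\varepsilon\}>\tfrac1n
\quad\Longrightarrow\quad \langle u,v\rangle>\tfrac\varepsilon2\ \text{ for some } v\in U. \tag{2}
$$

The *candidates* are

$$
Z=\{z,m\}\cup\{z+\tfrac{\varepsilon}{16}2^iv:\ i\in H,\ v\in U\},\qquad |Z|\le n^7 .
$$

Appendix A shows that $m$ and $U$ exist. We choose them by fixed rules, so $Z$ depends only on $(\pi,z)$.

**Lemma 3.** *Fix $x\in\mathbb R^d$ and $\mu\in\mathcal M$. Define the cost $\gamma=-\log p(J(x))$ and the loss $\nu=-\log p(J(x)|\mu)$.*

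*(a) Almost surely, $1/8\le\gamma\le6\lambda$ and $0\le\nu\le6\lambda$.*

*Suppose further that $x\notin Z$ and $\|x-\mu\|\le t\operatorname{dist}(x,Z)$, where $0<t\le1-\varepsilon$.*

*(b) We have $\mathbb P[J(x)\ne J(\mu)]\le n^4t$, and $\nu\le2\varepsilon$ whenever $J(x)=J(\mu)$.*

*(c) There is an absolute constant $A$ such that $\mathbb E\nu\le(t^2+A\varepsilon)\,\mathbb E\gamma$, provided that*

$$
\operatorname{dist}(x,Z)^2>\Big(1-\frac{\varepsilon^2}{512}\Big)\|x-z\|^2
\quad\text{or}\quad
\|x-\mu\|\le n^{-5}\operatorname{dist}(x,Z). \tag{3}
$$

*Proof.* See Appendix A. ∎

The lemma suggests the formula in Theorem 1. A Bayes update multiplies $\pi(\mu)$ by $e^{\gamma-\nu}$. While no candidate is within $\|x-\mu\|/t$ of $x$, the logarithm of $\pi(\mu)$ therefore gains about $1-t^2$ per unit of cost. The first $\ell-1$ levels can spend $\log(N/k)$. A gain of $\log(K/k)$ places $\mu$ among the $k$ heaviest codevectors, which the last level can search. Equating the two gives $t^2=\log(N/K)/\log(N/k)$.

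### B. The Construction and Its Size

Set

$$
R=\lceil\lambda/\varepsilon\rceil,\qquad G=6\lambda R+8\lambda,\qquad \Lambda=\log k-G .
$$

Then $G\le C\varepsilon^{-5}$, so $\Lambda\ge(1-\varepsilon)\log k\ge\varepsilon^{-10}/2$.

**Algorithm 1 (Progressive Partitioning from a Codebook).** Each node carries an anchor $z$ and weights $w(\mu)$, with sum $W$. The root has an arbitrary anchor and a positive probability vector $w_0$. Repeat the following *round* on every branch.

1. Apply $R$ probes in succession, each with fresh randomness and $\pi=w/W$. On outcome $j$, replace $w(\mu)$ by $w(\mu)p(j|\mu)$.
2. List the candidates of these $R$ probes, repeating entries until there are exactly $n^8$. Split by the nearest entry, make it the new anchor, and divide all weights by $n^8$.

On each branch, the *level-$r$ node* is the first end of a round at which $W\le e^{-r\Lambda}$. The root has level $0$.

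The weights of the children always sum to those of their parent. By Lemma 3(a), a round lowers $\log W$ by at least $R/8$ and at most $G$. A level-$r$ node thus has

$$
e^{-r\Lambda-G}<W\le e^{-r\Lambda}. \tag{4}
$$

It follows that it has at most $e^{\Lambda+G}=k$ descendants of level $r+1$. By Lemma 2, each passage between levels is a limit of single $k$-splits.

### C. The Guarantee for a Single Observation

At the level-$r$ node reached by $x$, list the anchor and the $h-1$ heaviest codevectors (all of them, if there are fewer). Let $\Delta_{r,h}(x)$ be the distance from $x$ to this list.

**Theorem 4.** *There is an absolute constant $B$ with the following property. Let $x\in\mathbb R^d$, $\mu\in\mathcal M$, and let $r,h\ge1$ be integers. Put*

$$
\tau=1-\frac{1}{r\Lambda}\log_+\frac{1}{h\,w_0(\mu)} .
$$

*If $0<1/b\le\tau-B\varepsilon$, then, over the randomness of Algorithm 1,*

$$
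\mathbb E\big(\Delta_{r,h}(x)^2-b\|x-\mu\|^2\big)_+\le e^{-r/\varepsilon^3}\|x-\mu\|^2 .
$$

*Proof.* See Appendix B. ∎

The error term is proportional to $\|x-\mu\|^2$. This is why no assumption on the diameter of the source is needed.

### D. All Resolutions in One Tree

Given a tree, let $D^{(r,h)}$ be the distortion obtained by giving each depth-$r$ cell its best $h$-point codebook. For $h=1$ these are the cell centroids. For $h=k$ they supply the last level of a $(k,r+1)$-tree.

**Theorem 5.** *For every source $P$, every $k\ge2$ and every $\bar r\ge1$, there is one $(k,\bar r)$-tree such that, for all $1\le r\le\bar r$, $h\in\{1,k\}$ and $K\ge h$,*

$$
\Big(1-\frac{\log(K/h)}{r\log k}-\frac{C}{(\log k)^{1/10}}\Big)D^{(r,h)}\le D_K(P).
$$

*Proof.* See Appendix C. ∎

## IV. The Limits of Tree Search

### A. A Source That Is Hard for Every Tree

Draw $\mu_1,\dots,\mu_K$ uniformly from $\{-1,1\}^d$ and then fix them. Choose a uniform index $Y$, and obtain $X$ by flipping each coordinate of $\mu_Y$ independently with probability $(1-\alpha)/2$. The codebook $\{\alpha\mu_i\}$ has distortion at most $(1-\alpha^2)d$.

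When $\alpha^2$ is slightly below $\log(K/k)/\log(N/k)$, we show that no tree improves appreciably on the constant quantizer $0$. This yields the converse.

**Theorem 6.** *For $k,\ell\ge2$ and $k\le K\le N=k^\ell$,*

$$
\mathcal E(K,k,\ell)\le\frac{\log(N/K)}{\log(N/k)}+\frac{C}{(\log N)^{1/3}} .
$$

*Proof.* See Appendix D. ∎

### B. Greedy Design

The usual design gives each cell the split that most reduces its distortion [2], [3]. Its worst-case loss can be of the same order as the saving in search time.

**Theorem 7.** *For all $K,k\ge2$ and $\ell\ge1$, there is a source on which optimal $k$-means splitting, applied recursively to depth $\ell$, has distortion at least $\frac{K-1}{2k\ell}D_K(P)$.*

*Proof.* Take $X=(Y_0,s_1Y_1,\dots,s_\ell Y_\ell)$ with independent blocks. Here $Y_0$ is uniform on the standard basis of $\mathbb R^K$, the other $Y_i$ are uniform on that of $\mathbb R^k$, and

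$$
2k/K>s_1^2>\dots>s_\ell^2>k/K .
$$

The covariance $\Sigma$ has top eigenvalue $s_1^2/k$, with multiplicity exactly $k-1$.

A partition into $k$ cells reduces the distortion by the trace of its between-cell covariance $\Sigma_b$. This matrix satisfies $\Sigma_b\preceq\Sigma$ and has rank at most $k-1$. The reduction is therefore at most $(k-1)s_1^2/k$. Equality requires $\Sigma_b$ to agree with $\Sigma$ on the top eigenspace, so that $Y_1$ is constant on each cell. Hence the optimal split is by $Y_1$.

The same argument gives $Y_2,\dots,Y_\ell$ at the following levels. The final distortion is $1-1/K$. Quantizing $Y_0$ alone gives $D_K\le\sum_is_i^2<2k\ell/K$. ∎

## V. Discussion

The error in Theorem 1 is additive, and our constants are far too large for practical use. The lower bound on efficiency is informative only for large $k$. The converse holds for every $k$, but the exact efficiency of binary trees remains open.

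Algorithm 1 takes a codebook as input and uses no other information about the source. It can be applied to codebooks learned by the method of [1], and Theorem 4 then compares the tree with those codebooks. We do not claim an online rule for learning the tree itself.

The exact formula concerns squared error, including its Mahalanobis variants. If a Bregman divergence lies between a positive definite quadratic form and $\chi$ times that form on a convex domain, the distortion guarantee carries over with an extra factor $\chi$. We leave the exact answer for the Kullback–Leibler divergence open.

## VI. Conclusion

For large branching, the worst-case efficiency of tree search is $\log(N/K)/\log(N/k)$. A progressive partition attains this value against all codebook sizes at once, and a noisy random codebook shows that no tree can guarantee more. With a suitable excess of rate, the tree constraint costs only a constant factor in any dimension. The greedy design can lose far more.

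## Appendix A: Proof of Lemma 3 (Cost and Loss of a Probe)

**Existence of $m$.** For almost every $g_0$, the codevectors have distinct projections. Those with more than $3/4$ of the mass strictly to their right have total mass below $1/4$, and likewise on the left. A point $m$ drawn from $\pi$ therefore succeeds with probability at least $1/2$. By averaging, so does some fixed $m$.

**Existence of $U$.** Draw $\mu\sim\pi$, and let $V=u(\mu)$ if $\mu\in\mathcal M'$ and $V=0$ otherwise. Let $\psi$ equal $0$ below $\varepsilon/2$, equal $1$ above $\varepsilon$, and be linear in between. For $n^3$ independent copies $V_s$, symmetrization and contraction [20] give

$$
\mathbb E\sup_{\|u\|=1}\Big(\mathbb E\psi(\langle u,V\rangle)-n^{-3}\sum_s\psi(\langle u,V_s\rangle)\Big)\le2\cdot\frac2\varepsilon\cdot n^{-3/2}\le\frac1n .
$$

Fix a sample for which the supremum is at most $1/n$. Its nonzero members satisfy (2).

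**Part (a).** Every $p(j|\mu)$ is at least $\varepsilon/(2n^5)\ge n^{-6}$, which gives the upper bounds.

Fix a value of $J_1$. The members of $\mathcal M'$ on that side have mass at most $3/4$. Every other codevector gives that side probability at most $1/2$. Hence $p(j)\le7/8$, and $\gamma\ge\log(8/7)>1/8$.

**Part (b).** The hypothesis implies $\mu\notin Z$, so $\mu\in\mathcal M'$. If $J(x)=J(\mu)$, then (1) gives $\nu\le-\log(1-\varepsilon)\le2\varepsilon$.

We claim that, if $y\neq x$ and $\|x-\mu\|\le t\|x-y\|$, then for every $\theta\in\mathbb R$,

$$
\mathbb P\big[\theta\text{ separates }\langle g,x-y\rangle\text{ from }\langle g,\mu-y\rangle\big]\le2t. \tag{5}
$$

We may assume $t\le1/2$. Pass from $x-y$ to $\mu-y$ by a rotation followed by a rescaling, and follow the half-space $\{g:\langle g,\cdot\rangle>\theta\}$.

- The rotation has angle at most $\arcsin t\le\pi t/2$. On each circle in its plane, it moves an arc by that angle. The symmetric difference therefore has Gaussian measure at most $t/2$.
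- The rescaling changes the logarithm of the length by at most $2t$. The normal density $\varphi$ satisfies $|s|\varphi(s)\le1/4$, so it contributes at most $t/2$.

This proves (5). Apply it to the one threshold of $J_1$, the at most $4q+1$ thresholds of $J_2$, and the $\binom n2$ pairwise comparisons of $J_3$. Conditioning $g_0$ costs a factor of two. The total is at most $(8n^3+n^2+6)t\le n^4t$.

**Part (c).** Under the second condition in (3), parts (a) and (b) give

$$
\mathbb E\nu\le2\varepsilon+6\lambda/n\le24\varepsilon\,\mathbb E\gamma .
$$

Now assume the first condition. It suffices to prove

$$
\mathbb E\nu\le(t^2+C\varepsilon)\lambda,\qquad \mathbb E\gamma\ge(1-11\varepsilon)\lambda. \tag{6}
$$

*The loss.* The middle term of (1) gives

$$
\nu\le\log\frac{24(1+\lambda)}{\varepsilon}+|I(x)-i(\mu)|\log2+\log\operatorname{rk}_\mu(J_3(x)).
$$

Since $\varepsilon\le\|\mu-z\|/\|x-z\|\le2$, the first two terms have expectation at most $C\log(1/\varepsilon)\le C\varepsilon\lambda$.

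Let $\rho=\langle u(x),u(\mu)\rangle$, so that $\rho\ge\sqrt{1-t^2}$. Put $\eta_j=\langle g_j,u(\mu)\rangle$. The expected maximum $M_n$ of $n$ independent standard normals satisfies $M_n\ge\sqrt{2\lambda}-C$. Moreover, $\mathbb E\eta_{J_3(x)}=\rho M_n$.

For every $\beta\ge0$ we have $\operatorname{rk}_\mu(j)\le\sum_ie^{\beta(\eta_i-\eta_j)}$. Taking $\beta=\rho M_n$ and using Jensen's inequality,

$$
\mathbb E\log\operatorname{rk}_\mu(J_3(x))\le\lambda+\frac{\beta^2}{2}-\beta\rho M_n=\lambda-\frac{\rho^2M_n^2}{2}\le(t^2+C\varepsilon)\lambda .
$$

*The cost, when no $i\in H$ has $|i-i(x)|\le3$.* These seven integers lie in one gap $S$. A standard normal has absolute value in $[1/8,8)$ with probability above $3/4$, so $\mathbb P[I(x)\in S]\ge3/4$.

For each $\mu'\in\mathcal M'$, the bound on the normal density (for $i\le i(\mu')$) and Markov's inequality (for $i>i(\mu')$) give $\mathbb P[I(\mu')=i]\le6\sigma(i|\mu')$. By (1), the total $p$-mass of the outcomes with block $S$ has expectation at most $8/q$. It is therefore at most $32/q$ with probability at least $3/4$.

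Both events hold with probability at least $1/2$. Thus $\mathbb E\gamma\ge\frac12(3\lambda-\log32)\ge\lambda$.

*The cost, when some $i\in H$ has $|i-i(x)|\le3$.* Put $\varrho=\|x-z\|$ and $s=\varepsilon2^i/16$, so that $\varepsilon\varrho/256\le s\le\varepsilon\varrho/2$. If some $v\in U$ had $\langle u(x),v\rangle>\varepsilon/2$, then

$$
\|x-z-sv\|^2\le\varrho^2-\varepsilon\varrho s+s^2\le(1-\varepsilon^2/512)\varrho^2 ,
$$

contrary to our assumption. By (2), every $\mu'\in\mathcal M'$ outside a set of mass $1/n$ has $\rho:=\langle u(x),u(\mu')\rangle<\varepsilon$.

Fix such a $\mu'$. Write $\langle g_j,u(x)\rangle=\rho\eta_j+\sqrt{1-\rho^2}\,\zeta_j$, where $\eta_j=\langle g_j,u(\mu')\rangle$ and all $\eta_j,\zeta_j$ are independent standard normals. The third marginal $\bar p(j|\mu')$ of (1) depends only on $\eta$, and its entries are ordered in the same way as the $\eta_j$.

If $\rho\le0$, the probabilities $\mathbb P[J_3(x)=j\mid\eta]$ are ordered in the opposite way. Chebyshev's sum inequality gives $\mathbb E\,\bar p(J_3(x)|\mu')\le1/n$.

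If $0<\rho<\varepsilon$, put $\theta=5\varepsilon\sqrt\lambda$. Except with probability $2/n$, we have $\max_j|\eta_j|\le2\sqrt\lambda$. On that event, a Gaussian change of measure gives

$$
\begin{aligned}
\mathbb P[J_3(x)=j\mid\eta]&\le\mathbb P\big[\zeta_j+\theta\ge\max_{i\ne j}\zeta_i\big]\\
&\le\mathbb P[\zeta_j+\theta>2\sqrt\lambda]+\mathbb E\big[e^{\theta\zeta_j};\ \max_{i\ne j}\zeta_i\le\zeta_j\le2\sqrt\lambda\big]\\
&\le n^{-1}+n^{10\varepsilon-1}.
\end{aligned}
$$

The codevectors outside $\mathcal M'$ have a uniform third marginal. Summing over all codevectors gives $\mathbb E\,p(J(x))\le5n^{10\varepsilon-1}$. Jensen's inequality now yields the second bound in (6). ∎

## Appendix B: Proof of Theorem 4 (Error for a Single Observation)

Follow $x$ to its level-$r$ node. Let $\gamma_s,\nu_s,Z_s$ refer to the $s$-th probe on this path, and let $w,W$ be the final weights and their sum. Write $\Delta=\Delta_{r,h}(x)$ and $\Gamma=-\log W$.

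By (4), $r\Lambda\le\Gamma\le2r\Lambda$. By Lemma 3(a), there are at most $8\Gamma\le16r\Lambda$ probes. Each anchor selection lowers all log-weights by $8\lambda\le8\varepsilon R$. The total decrease $\Xi$ due to selections is therefore at most $64\varepsilon\Gamma$, and

$$
\Gamma=\sum_s\gamma_s+\Xi,\qquad \log\frac{w_0(\mu)}{w(\mu)}=\sum_s\nu_s+\Xi .
$$

Put $t_0=b^{-1/2}$. We will take $B\ge A+81$, so $t_0\le1-\varepsilon$ and $t_0^2+A\varepsilon\le1$. For $0<t\le t_0$, consider the event

$$
F_t=\{t\Delta>\|x-\mu\|\}.
$$

The final anchor is the nearest of all candidates met along the path. So, on $F_t$, every probe satisfies

$$
x\notin Z_s,\qquad \|x-\mu\|\le t\operatorname{dist}(x,Z_s). \tag{7}
$$

Also, $\mu$ is absent from the final list on $F_t$, so $w(\mu)\le W/h$. Hence

$$
\sum_s\nu_s\ge\Gamma+\log(hw_0(\mu))-\Xi\ge(\tau-64\varepsilon)\Gamma\quad\text{on }F_t. \tag{8}
$$

**Moderate errors.** Call a probe *regular* if it satisfies (3) and satisfies (7) with $t=t_0$. Regularity is decided before the Gaussian vectors of that probe are drawn.

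On $F_{t_0}$, an irregular probe violates both conditions in (3). After the first round containing one, the anchor is within $n^5\|x-\mu\|$ of $x$. Each later such round multiplies its squared distance by at most $1-\varepsilon^2/512$. That distance never increases, and it stays above $\|x-\mu\|$.

There are thus at most $1+5120\lambda/\varepsilon^2\le C\varepsilon^{-4}$ such rounds. Their total loss is at most

$$
C\varepsilon^{-4}\cdot6\lambda R\le C\varepsilon^{-9}\le C_1\varepsilon\Gamma
$$

for an absolute constant $C_1$. Set $B=A+C_1+81$. By (8), on $F_{t_0}$,

$$
\sum_{s\text{ regular}}\big(\nu_s-(t_0^2+A\varepsilon)\gamma_s\big)\ge\varepsilon r\Lambda .
$$

By Lemma 3, the partial sums form a supermartingale with increments bounded by $6\lambda$. The Azuma–Hoeffding inequality gives

$$
\mathbb P[F_{t_0}]\le\exp(-c\varepsilon^2r\Lambda/\lambda^2)\le\exp(-cr\varepsilon^{-4}). \tag{9}
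$$

**Large errors.** Fix $t\le t_0$. Call a probe a *slip* if it satisfies (7) and has $J(x)\ne J(\mu)$. Given the past, a slip has probability at most $n^4t$.

On $F_t$, the other probes have total loss at most $2\varepsilon\cdot8\Gamma$. Since $\tau\ge81\varepsilon$, (8) shows that the slips have total loss at least $\varepsilon\Gamma$. Their number is therefore at least

$$
f=\lceil\varepsilon r\Lambda/(6\lambda)\rceil\ge r\varepsilon^{-7}/24 .
$$

A union bound over their positions gives

$$
\mathbb P[F_t]\le\binom{\lfloor16r\Lambda\rfloor}{f}(n^4t)^f\le\Big(\frac{96e\lambda}{\varepsilon}\,n^4t\Big)^f\le(n^5t)^f. \tag{10}
$$

**Integration.** If $x=\mu$, letting $t\to0$ in (10) shows that $\Delta=0$ almost surely. Otherwise, use (9) for $y\le n^{12}$ and (10) for larger $y$:

$$
\mathbb E\Big(\frac{\Delta^2}{\|x-\mu\|^2}-b\Big)_+=\int_b^\infty\mathbb P[F_{y^{-1/2}}]\,dy
\le n^{12}e^{-cr\varepsilon^{-4}}+\frac{n^{12-f}}{f/2-1}\le e^{-r/\varepsilon^3}.
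$$

The last inequality uses $n^{12}\le e^{24/\varepsilon^2}$. ∎

## Appendix C: Proof of Theorem 5 (One Tree for All Codebook Sizes)

The claim is trivial when its left-hand coefficient is not positive. We may therefore assume that $k$ is large and that $K\le hk^r$.

Put $i_r=\lceil(r+1)\log_2k\rceil$. For $0\le i\le i_{\bar r}$, let $\mathcal M_i$ be an optimal codebook with at most $2^i$ points. On their union, choose a probability vector $w_0$ with

$$
w_0(\mu)\ge2^{-i}(i+2)^{-2}\quad\text{for }\mu\in\mathcal M_i .
$$

This is possible because $\sum_{i\ge0}(i+2)^{-2}<1$. Run Algorithm 1.

For $r\le\bar r$, $h\in\{1,k\}$ and $i\le i_r$, define $b=b(r,h,i)$ by

$$
\frac1b=1-\frac{1}{r\Lambda}\log_+\frac{2^i(i+2)^2}{h}-B\varepsilon ,
$$

keeping only the triples for which this is positive. Apply Theorem 4 with $\mu$ the point of $\mathcal M_i$ nearest to $x$, and integrate over $P$. By Markov's inequality,

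$$
\int\Delta_{r,h}^2\,dP\le(b+\varepsilon)D_{2^i}(P) \tag{11}
$$

fails with probability at most $\varepsilon^{-1}e^{-r/\varepsilon^3}$. There are at most $Cr\varepsilon^{-10}$ triples for each $r$, so these probabilities sum to less than one. Fix a realization that satisfies every instance of (11).

Replace each passage between levels by the $k$-split of Lemma 2, keeping all lists fixed. If $P$ has finite support, the distortions are unchanged for small $\eta$. Otherwise, every $D_{2^i}(P)$ is positive, and dominated convergence preserves (11) for small $\eta$, with $b+2\varepsilon$ in place of $b+\varepsilon$. In both cases we obtain a $(k,\bar r)$-tree with

$$
D^{(r,h)}\le(b+2\varepsilon)D_{2^i}(P).
$$

Given $K$, choose $i$ with $K\le2^i<2K$. Then $D_{2^i}\le D_K$ and $\log\big(2(i+2)^2\big)\le\varepsilon r\log k$. Since $\Lambda\ge(1-\varepsilon)\log k$,

$$
\frac1b\ge1-\frac{\log(K/h)}{r\log k}-C\varepsilon .
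$$

Whenever the right side is positive, the triple was kept. The theorem follows from $1/(b+2\varepsilon)\ge1/b-2\varepsilon$. ∎

## Appendix D: Proof of Theorem 6 (Converse for All Trees)

**A preliminary bound.** Suppose that $\mathbb Ee^{\langle y,\xi\rangle}\le e^{\|y\|^2/2}$ for all $y$, and that $V$ takes at most $N$ values. For $y=\mathbb E[\xi|V=v]$, Jensen's inequality gives $\mathbb P[V=v]\,e^{\|y\|^2}\le e^{\|y\|^2/2}$. Averaging over $v$,

$$
\mathbb E\big\|\mathbb E[\xi|V]\big\|^2\le2\log N. \tag{12}
$$

For the uniform source on $\{-1,1\}^d$, this gives $D_{k,\ell}\ge d-2\log N$, while $D_K\le d$. Letting $d\to\infty$ shows that $\mathcal E\le1$.

Now put

$$
M=N/k,\qquad L=\log M,\qquad \delta=L^{-1/3},\qquad d=\lceil L^3\rceil,\qquad \alpha^2=\frac{\log(K/k)}{L}-3\delta .
$$

Note that $\log N\le2L$ and $\ell\le3L$. Since $\mathcal E\le1$, we may assume that $L$ is large and that the value assigned to $\alpha^2$ is positive. Take $\alpha>0$ and use the source of Section IV-A. Set

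$$
\Omega=(K/k)M^{-\delta}=M^{\alpha^2+2\delta}.
$$

For a subset $Q$ of the cube, let $|Q|$ be its uniform measure, and let $f_Q(\mu)$ be the probability that the noisy copy of $\mu$ lies in $Q$. Call $(Q,\mu)$ *exposed* if $f_Q(\mu)>\Omega|Q|$. The root is never exposed. Below, $\mathbb E_\mu$ denotes an average over the whole cube.

**Exposure is rare on average.** The Bonami–Beckner inequality [21] states that $\|f_Q\|_{1+\delta}\le\|\mathbb 1_Q\|_{1+\alpha^2\delta}$. Consequently,

$$
\mathbb E_\mu\big[f_Q(\mu)\mathbb 1_{[(Q,\mu)\text{ exposed}]}\big]\le\Omega^{-\delta}|Q|^{1-\kappa},\qquad
\kappa=\frac{\alpha^2\delta(1+\delta)}{1+\alpha^2\delta}\le\alpha^2\delta+\delta^2 .
$$

By concavity, the sum over any partition into at most $M$ cells is at most

$$
\Omega^{-\delta}M^\kappa\le M^{-\delta^2}. \tag{13}
$$

**Choosing the codebook.** For a cell $Q$ of depth less than $\ell-1$, with children $Q'$, define

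$$
\varphi_Q(\mu)=\mathbb 1_{[(Q,\mu)\text{ not exposed}]}\sum_{Q'}f_{Q'}(\mu)\,\mathbb 1_{[(Q',\mu)\text{ exposed}]} .
$$

The first factor ensures that $0\le\varphi_Q\le\Omega|Q|$.

On the cube, a split is determined by the signs of $\binom k22^d$ linear forms in its $k(d+1)$ coefficients. Any $s$ linear forms on $\mathbb R^p$ have at most $(2s+1)^p$ sign vectors, by induction on $s$. Hence there are at most $e^{Ckd^2}$ splits of the cube.

The pair $(Q,\varphi_Q)$ depends only on the splits and branches along one path. Across all trees, there are therefore at most $e^S$ such pairs, where $S=C\ell kd^2$.

A random variable $\xi\in[0,1]$ satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. Apply this to $\varphi_Q(\mu_i)/(\Omega|Q|)$ for nonempty $Q$, and use Markov's inequality and a union bound. With probability at least $1-e^{-2}$, every pair satisfies

$$
\frac1K\sum_i\varphi_Q(\mu_i)\le2\,\mathbb E_\mu\varphi_Q(\mu)+\frac{(S+2)\Omega|Q|}{K}. \tag{14}
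$$

By Hoeffding's inequality and $K\le M^2$, with probability at least $1-e^{-L}$ we also have

$$
|\langle\mu_i,\mu_j\rangle|\le\sqrt{10dL}\le4d/L\qquad(i\ne j). \tag{15}
$$

Fix a codebook that satisfies both (14) and (15). Then take any $(k,\ell)$-tree, and let $V$ be the leaf reached by $X$.

**The leaf does not identify $Y$.** Consider the cells on the path of $X$, paired with $\mu_Y$. The probability that the first exposure occurs at a child of $Q$ is at most $K^{-1}\sum_i\varphi_Q(\mu_i)$. Sum (14) over the cells at each depth and use (13). An exposure at some depth up to $\ell-1$ has probability at most

$$
\ell\big(2M^{-\delta^2}+(S+2)\Omega/K\big)\le CL^8e^{-L^{1/3}} .
$$

A rule that guesses $Y$ from $V$ makes at most $k$ different guesses below each cell $Q$ of depth $\ell-1$. The probability that it is correct and that this cell is not exposed is at most

$$
\frac1K\sum_Qk\,\Omega|Q|=M^{-\delta}.
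$$

Hence every guessing rule succeeds with probability at most $1/L$. Equivalently, $\mathbb E\max_i\mathbb P[Y=i|V]\le1/L$.

**The distortion.** Expanding the square and using (15),

$$
\mathbb E\big\|\mathbb E[\mu_Y|V]\big\|^2\le d\,\mathbb E\sum_i\mathbb P[Y=i|V]^2+\frac{4d}{L}\le\frac{5d}{L} .
$$

Given $Y$, the vector $\xi=X-\alpha\mu_Y$ has independent centered coordinates, each in an interval of length two. So (12) applies to it. The distortion of the tree is at least

$$
d-\mathbb E\big\|\mathbb E[X|V]\big\|^2\ge d-\frac{10d}{L}-4\log N\ge\Big(1-\frac{11}{L}\Big)d .
$$

Since $D_K\le(1-\alpha^2)d$, we conclude that

$$
\mathcal E(K,k,\ell)\le\frac{1-\alpha^2}{1-11/L}\le\frac{\log(N/K)}{\log(N/k)}+\frac{C}{(\log N)^{1/3}} .
$$

∎
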